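\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand\F{\mathbb{F}}
\newcommand\spn[1]{\langle #1\rangle}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\PG{PG}

\begin{document}
\title{Non-Adaptive Prophet Inequalities for Minor-Closed Classes over Finite Fields, Without the Structural Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-adaptive mechanisms for the matroid prophet inequality problem. Pashkovich and Sayutina showed that every proper minor-closed class of matroids representable over a prime field admits a constant-competitive non-adaptive mechanism, subject to a structural hypothesis of Geelen, Gerards and Whittle.

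We remove the hypothesis, treat all finite fields, and prove a converse. A minor-closed class of matroids representable over a fixed finite field of characteristic $p$ admits a constant-competitive non-adaptive mechanism if and only if it omits some $\F_p$-representable matroid. The main step is to show that the matroids in such a class have fractional covers of bounded size by graphic restrictions.
\end{abstract}

\section{Introduction}

In the \emph{classical prophet inequality problem}, a \emph{gambler} sees independent non-negative values one at a time and may keep one of them. Decisions are final, and only the distributions are known in advance. The gambler is compared with a \emph{prophet}, who always keeps the largest value. Half of the prophet's expectation is achievable~\cite{KS77}, even with a single fixed threshold~\cite{SC84}.

In the \emph{matroid prophet inequality problem}, both may keep any independent set of a known matroid. Kleinberg and Weinberg~\cite{KW12} obtained the ratio $2$ for all matroids, with thresholds that react to earlier decisions. Fixed thresholds give a constant ratio~\cite{FSZ21}, and even the ratio $2$~\cite{KP26}, if the gambler may also impose a stricter feasibility constraint.

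A \emph{non-adaptive} mechanism has neither freedom. For such mechanisms, Feldman, Svensson and Zenklusen~\cite{FSZ21} proved a lower bound of $\Omega(\log n/\log\log n)$ on gammoids with $n$ elements. Chawla, Goldner, Karlin and Miller~\cite{CGKM20} achieved the ratio $32$ for graphic matroids, and asked where the boundary for constant ratios lies. Pashkovich and Sayutina~\cite{PS23} obtained constant ratios for cographic, regular and $k$-column sparse matroids, and a conditional result for minor-closed classes. More recently, Jiang lowered the ratio for graphic matroids to $8$~\cite{Jia26a} and found the optimal ratio for laminar matroids~\cite{Jia26b}.

\subsection{Our results}

We start from the following known result. Its hypothesis is a form of the matroid structure theorem announced by Geelen, Gerards and Whittle. To our knowledge, no proof of the hypothesis has been published.

\begin{theorem}[\textbf{Prime Fields, Conditional}~\cite{PS23}]\label{thm:old}
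Assume Structural Hypothesis~1 of~\cite{PS23}, and let $p$ be prime. Then each proper minor-closed class of $\F_p$-representable matroids has a constant-competitive non-adaptive mechanism.
\end{theorem}

Throughout, $q$ is a power of the prime $p$. Our main theorem needs no hypothesis, and its case $q=p$ contains the conclusion of Theorem~\ref{thm:old}.

\begin{theorem}[\textbf{Minor-Closed Classes}]\label{thm:main}
Let $\mathcal M$ be a minor-closed class of $\F_q$-representable matroids that omits some $\F_p$-representable matroid. Then $\mathcal M$ has a constant-competitive non-adaptive mechanism. If ties are broken at random, one sample from each distribution suffices to set the thresholds.
\end{theorem}

We derive it from a statement about matroids alone.

\begin{theorem}[\textbf{Graphic Covers}]\label{thm:cover}
For all $q$ and $n$ there is a constant $c$ with the following property. Every $\F_q$-representable matroid $M$ with no $\PG(n-1,p)$-minor has a random subset $S$ such that $M|_S$ is always graphic and each non-loop element lies in $S$ with probability at least $1/c$.
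\end{theorem}

The condition in Theorem~\ref{thm:main} is necessary.

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
For each prime $p$ there are $\F_p$-representable matroids of arbitrarily large rank $r$ on which every non-adaptive mechanism has ratio $\Omega(\log r/\log\log r)$.
\end{theorem}

\begin{corollary}
A minor-closed class of $\F_q$-representable matroids has a constant-competitive non-adaptive mechanism if and only if it omits some $\F_p$-representable matroid.
\end{corollary}

Our constants depend on $q$ and the omitted matroid. They come from Ramsey's theorem and are very large, so they do not improve the explicit ratios known for particular classes. We make no claim about running time.

\section{Comparison to known results}

The proof of Theorem~\ref{thm:old}, like the work of Huynh and Nelson~\cite{HN20} on the secretary problem, follows a tree decomposition supplied by the hypothesis. The relevant announcement is~\cite{GGW15}; see~\cite{GvZ18} for a correction to one of its statements. We use none of these announced results. From matroid minor theory we need only the linear density theorem of Geelen and Whittle~\cite{GW03}.

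Our argument runs as follows. Suppose that a matroid has no small graphic cover. We find an obstruction to being a frame matroid in a contraction of bounded rank, in such a way that the contracted part still has no small graphic cover. We then repeat this inside the contracted part, keeping all obstructions attached to one clique. Enough obstructions produce a projective geometry.

Several ingredients have earlier sources. Geelen, Gerards and Whittle~\cite{GGW26} recently proved a structure theorem for \emph{coupled} matroids. We borrow their term and their plan of enlarging the coupled set. Theorem~\ref{thm:frame} below treats the highly connected case; we give a short proof, but do not claim the statement as new. Lemma~\ref{lm:section} is a relative of the contraction lemma in~\cite{PS23}. Lemma~\ref{lm:merge} adapts the unavoidable submatrices of~\cite{DOOV96}. The uncrossing in Lemma~\ref{lm:restrict} is a standard tangle argument, and building minors over a clique is in the spirit of Geelen and Nelson~\cite{GN15,GN17}. The mechanism uses the random cut of~\cite{CGKM20}, analysed as in~\cite{Jia26a}. As in~\cite{FSZ21}, our lower bound lets many cheap items span the expensive ones.

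\section{Preliminaries}

\subsection{Non-adaptive mechanisms}

Each element $e$ of a matroid $M$ has an independent non-negative value with a known distribution. A \emph{non-adaptive mechanism} fixes thresholds $T_e$, possibly at random, before any value is seen. It accepts $e$ exactly when the value of $e$ is at least $T_e$ and the accepted set stays independent in $M$. As in~\cite{PS23}, the arrival order is chosen by an adversary who knows the distributions and the mechanism, but not the values. The mechanism is \emph{$\alpha$-competitive} if its expected value is at least $1/\alpha$ times the expected maximum value of an independent set.

\subsection{Matroids}

For standard notions see~\cite{Oxl06}. A \emph{configuration} is a finite family $E$ of vectors over $\F_q$, which we may rescale freely. Its span is $V=\spn E$. A \emph{flat} is a \emph{subspace} spanned by elements of $E$. For a subspace $U$, we write $E/U$ for the image of $E$ in $V/U$. A \emph{minor} is a subfamily of $E/U$ for a flat $U$. We often use the same name for an object and its image.

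A \emph{cycle} of $E/U$ is a linear combination of elements of $E$ whose sum lies in $U$. This sum is its \emph{value}. A circuit of $E/U$ carries a unique nontrivial cycle up to scaling, so it has a value up to scaling.

A \emph{separation} is a pair $(A,B)$ of subspaces of $V$ with $E\subseteq A\cup B$. Its \emph{order} is $\dim(A\cap B)=\dim A+\dim B-\dim V$. We call $E$ \emph{$k$-connected} if every separation of order less than $k$ has $A=V$ or $B=V$. For subspaces $X$ and $P$, let $\kappa(X,P)$ be the least order of a separation with $X\subseteq A$ and $P\subseteq B$. A set of vectors in this notation stands for its span. The dimension formula gives three facts.
\begin{itemize}
\item Contracting a flat does not increase the order of a separation, and so does not increase $\kappa$.
\item A quotient by a subspace of dimension $d$ lowers $\kappa$ and the connectivity by at most $d$.
\item For separations $(A,B)$ and $(A',B')$, the separations $(A+A',B\cap B')$ and $(A\cap A',B+B')$ have the same total order as the original two.
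\end{itemize}
We use the following form of Tutte's linking theorem.

\begin{lemma}\label{lm:link}
There is a set $C\subseteq E$, independent both modulo $X$ and modulo $P$, such that the images of $X$ and $P$ in $V/\spn C$ meet in dimension at least $\kappa(X,P)$. In particular, there is a flat $W$ complementary to $X$ such that the image of $P$ in $V/W$ has dimension at least $\kappa(X,P)$.
\end{lemma}
\begin{proof}
By the matroid intersection theorem, $E/X$ and $E/P$ have a common independent set $C$ of size $\dim V+\kappa(X,P)-\dim X-\dim P$. Now count dimensions. For $W$, extend $C$ to a basis of $E/X$.
\end{proof}

\subsection{Cliques and Dowling geometries}

Let $X$ be a linearly independent set and $\Gamma$ a subgroup of $\F_q^*$. A vector of $\spn X$ is \emph{$\Gamma$-plain} if it is a multiple of a \emph{joint} $x\in X$, or of an \emph{edge} $x-\gamma x'$ with distinct $x,x'\in X$ and \emph{gain} $\gamma\in\Gamma$. The \emph{Dowling geometry} $D(X,\Gamma)$ has one element for each plain point. We write $D_t(\Gamma)$ for a copy with $|X|=t$.

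For trivial $\Gamma$ this is a \emph{clique}: it consists of the differences of an affinely independent set of \emph{vertices}, here $X\cup\{0\}$. Contracting a joint deletes a coordinate. Contracting $x-x'$ \emph{merges} two coordinates, replacing them by their sum. A graph or its complement is connected, so if two subspaces cover a clique, then one of them contains it.

\begin{lemma}\label{lm:merge}
For each $s$ there is $N$ such that the following holds. Given $N$ distinct vectors and a further vector $y$ in the span of a clique, we can contract elements of the clique so that it has exactly $s$ joints $x_1,\dots,x_s$, the vector $y$ becomes $0$, and $s$ of the given vectors become $\lambda x_1,\dots,\lambda x_s$ for some $\lambda\ne0$.
\end{lemma}
\begin{proof}
Repeatedly pick a coordinate $c_i$ on which the remaining vectors disagree. Keep those with the most frequent entry, and set aside one vector $v_i$ with another entry. By Ramsey's theorem, pass to a long subsequence in which $v_j(c_i)$ equals $\alpha$, $\beta$ or $\delta$ according as $j>i$, $j=i$ or $j<i$. Here $\beta\ne\alpha$. Delete all other coordinates.

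If $\delta\ne\alpha$, split the indices into runs of $p+1$. In each run keep only the second vector, delete the second coordinate, and merge the other $p$ coordinates. The resulting matrix is $(\alpha-\delta)I$. So in either case we reach a constant matrix plus $\lambda I$, with $\lambda\neq0$. Keep $ps$ coordinates on which $y$ is constant, merge them in groups of $p$, and keep one vector from each group.
\end{proof}

\section{Graphic and frame matroids}

\subsection{Graphic covers}

\begin{definition}
Let $\chi(E)$ be the least total weight of a fractional cover of the nonzero elements of $E$ by subfamilies whose matroids are graphic.
\end{definition}

Theorem~\ref{thm:cover} says that $\chi$ is bounded. The function $\chi$ is monotone and subadditive, and $\chi(E)\le q^{\dim V}$. By duality, $\chi(E)\le c$ if and only if, for all positive weights $\mu$ on the nonzero elements, some graphic subfamily has weight at least $\mu(E)/c$. We need two bounds.

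First, suppose that $E$ is a \emph{frame}: in some basis every element has at most two nonzero coordinates. Then $\chi(E)\le q-1$. Indeed, scale the coordinates by independent random elements of $\F_q^*$, and discard each element whose two nonzero entries do not sum to zero.

Second, Geelen and Whittle~\cite{GW03} proved that a simple $\F_q$-representable matroid of rank $r$ with no $M(K_{t+1})$-minor has at most $\lambda(q,t)\,r$ elements. By Edmonds' covering theorem~\cite{Edm65}, such a matroid is a union of a bounded number of independent sets. Graphic matroids are uniquely representable, so
\begin{equation}\label{eq:clique}
\text{if $\chi(E)$ is large enough, then $E$ has a clique of rank $t$ as a minor.}
\end{equation}

Algorithm~\ref{alg} turns a cover into a mechanism.

\begin{algorithm}[h]
\caption{A non-adaptive mechanism from a graphic cover}\label{alg}
\begin{algorithmic}[1]
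\State Draw a graphic subfamily $S$ that contains each non-loop element with probability at least $1/c$. Fix a graph representing $S$.
\State Mark each vertex independently with probability $1/2$. For a marked vertex $v$, let $S_v$ be the set of edges from $v$ to unmarked vertices.
\State Give each $S_v$ a $2$-competitive single-item threshold. Give all other elements the threshold $+\infty$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lm:mechanism}
Algorithm~\ref{alg} is $8c$-competitive. With random tie-breaking it can be run from one sample of each distribution.
\end{lemma}
\begin{proof}
Fix the values and an optimal independent set $I$. Assign the edges of the forest $I\cap S$ to distinct endpoints. With probability at least $1/(4c)$, a given element of $I$ is assigned to a marked vertex $v$ and lies in $S_v$. So the expected sum of the maxima of the sets $S_v$ is at least $1/(4c)$ times the prophet's expectation.

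When the first item of $S_v$ passes its threshold, no accepted edge meets $v$, so the item is accepted. Hence the gambler collects half of the expected maximum of each $S_v$~\cite{SC84}. By~\cite{RWW20}, the largest sample in $S_v$ is also a $2$-competitive threshold when ties are broken at random.
\end{proof}

\subsection{Coupled sets}

\begin{definition}
A linearly independent set $X\subseteq V$, not necessarily contained in $E$, is \emph{$\Gamma$-coupled} if every circuit of $E/\spn X$ has a $\Gamma$-plain value. We say \emph{coupled} for $\F_q^*$-coupled.
\end{definition}

Equivalently, every projection onto $\spn X$ whose kernel is a flat sends all elements to plain vectors. The next lemma says that a violation can be chosen so that it barely disturbs a prescribed set $C$.

\begin{lemma}\label{lm:reroute}
Suppose that $X$ is not $\Gamma$-coupled, and let $C\subseteq E$. Then $E/\spn X$ has a circuit $Q$ with a non-plain value $v$, an element $y\in Q$, and a basis $B\supseteq Q-y$ with the following property. For each $b\in C\setminus B$, either the fundamental circuit of $b$ lies in $C$, or $|\supp v|\le4$ and the value of this circuit is supported in $\supp v$.
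\end{lemma}
\begin{proof}
Choose $Q$ with a non-plain value and $|Q\setminus C|$ least. Choose $y\in Q$, outside $C$ if possible. Extend $Q-y$ to a basis $B$, using elements of $C$ first. Suppose that the fundamental circuit $Q_1$ of $b$ is not in $C$. Then it contains some $y'\in Q\setminus C$ and avoids $y$. The set $B+y+b$ has nullity two, so eliminating $y'$ between $Q$ and $Q_1$ gives a circuit $Q_2$.

Both $Q_1$ and $Q_2$ have fewer elements outside $C$ than $Q$. So $v=v_1+v_2$, where $v_1$ and $v_2$ are their values and are plain. If a nonzero coordinate of $v_1$ cancelled in this sum, then $v$ would be plain. Hence $\supp v_1\subseteq\supp v$, and $|\supp v|\le4$.
\end{proof}

\begin{theorem}[cf.~\cite{GGW26}]\label{thm:frame}
Let $k$ be large enough in terms of $q$. If $E$ is $k$-connected and has a coupled set $X$ with $|X|\ge k$, then $E$ is a frame.
\end{theorem}
\begin{proof}
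A coupled basis of $V$ shows that $E$ is a frame. So we assume $\spn X\neq V$ and find a vector $z$ such that $X+z$ is coupled.

Start with $W=\spn X$. As long as this keeps $W\ne V$, enlarge $W$ by the span of a circuit of $E/W$ that is not a loop and has nonzero value. For the final $W$, put $H=E\cap W$ and $D=E\setminus W$.

\begin{claim}
$W$ is a hyperplane.
\end{claim}
\begin{proof}
Suppose not. Fix a basis of $D/W$. A circuit in $D$ that does not span $V/W$ has value zero. So only elements with full support in this basis have fundamental circuits of nonzero value. Sort them by the ratio of their first two coordinates. If two of them have the same ratio, then a combination of their fundamental circuits avoids both of these basis elements. Its support does not span $V/W$, so its value is zero.

Hence the values of all cycles in $D$ span at most $q-1$ dimensions. Thus $(\spn D,W)$ has order at most $q-1$. In particular $\spn D$ does not contain $X$. This contradicts $k$-connectivity.
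\end{proof}

Scale $D$ into a single coset of $W$, and fix $d_0\in D$. Let $P=\spn{d-d_0:d\in D}$. If $(A,B)$ is a separation of $H\cup X$ with $P\subseteq A$ and $X\subseteq B$, then $(A+\spn{d_0},B)$ is a separation of $E$ of the same order. This order is at least $k$: otherwise $A=W$, and then the order is $\dim B\ge k$. So Lemma~\ref{lm:link} gives a projection $\pi\colon W\to\spn X$, with kernel $K$ spanned by elements of $H$, such that $\dim\pi(P)\ge k$. Since $X$ is coupled,
\begin{quote}
$(*)$ every projection $W\to\spn X$ whose kernel is spanned by elements of $H$ sends each element of $H$, and each difference of two elements of $D$, to a vector with at most two nonzero coordinates.
\end{quote}
The vectors $\pi(d-d_0)$ take at least $k$ values, at pairwise Hamming distance at most two, and one of them is $0$. The sunflower lemma and the pigeonhole principle give $d_1,\dots,d_8\in D$ with
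\[\pi(d_a-d_0)=u+\lambda_ax_a,\]
where $\lambda_a\ne0$ and the $x_a\in X$ are distinct.

Write $K=\bigoplus_jK_j$, where the $K_j$ are the spans of the connected components of $H\cap K$. Say that $e\in H$ \emph{touches} $K_j$ if $\pi(e)\ne0$ and $e$ has a nonzero $K_j$-component. Every $K_j$ is touched. Otherwise $H$ lies in the union of $K_j$ and $\spn X\oplus\bigoplus_{l\ne j}K_l$, and the construction of $W$ could never have left the latter space.

Let $e$ touch $K_j$, and let $0\ne v\in K_j$. As $H\cap K_j$ is connected, Lemma~\ref{lm:link} gives a functional $g$ on $K_j$ whose kernel is spanned by elements of $H$, and which is nonzero on both $v$ and the $K_j$-component of $e$. Extend $g$ by zero to the other summands and scale it so that $g(e)=1$. Then $\pi-g(\cdot)\pi(e)$ is another projection as in $(*)$.

It follows that $d_a-d_b$ has zero $K_j$-component whenever $x_a,x_b\notin\supp\pi(e)$; otherwise such a projection would send it to a vector with at least three nonzero coordinates. So at least six of the vectors $d_a-d_0$ have the same $K_j$-component $m_j$. Call the other indices $a$ \emph{exceptional} for $j$. They satisfy $x_a\in\supp\pi(e)$ for every $e$ touching $K_j$.

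\begin{claim}
There are four indices, no two of which are exceptional for the same $j$.
\end{claim}
\begin{proof}
It suffices to show that the exceptional pairs form a matching. Suppose that $\{1,2\}$ is exceptional for $j$ and $\{2,3\}$ for $l$. Let $e$ touch $K_j$ and let $e'$ touch $K_l$. Then $\supp\pi(e)=\{x_1,x_2\}$ and $\supp\pi(e')=\{x_2,x_3\}$. So $e$ does not touch $K_l$, and $e'$ does not touch $K_j$. Choose functionals $g$ on $K_j$ and $g'$ on $K_l$ as above, both nonzero on $d_2-d_4$. Then $\pi-g(\cdot)\pi(e)-g'(\cdot)\pi(e')$ is a projection as in $(*)$. It sends $d_2-d_4$ to a vector whose support contains $x_1$, $x_3$ and $x_4$, a contradiction.
\end{proof}

Let these indices be $1,\dots,4$, and put $z=d_0+u+\sum_jm_j\notin W$. Then $d_a-z-\lambda_ax_a$ lies in the sum of those $K_j$ for which $a$ is exceptional. Expanding it in a basis of $K$ chosen from $H$ gives a circuit $C_a\ni d_a$ of $E/\spn{X+z}$ with value $z+\lambda_ax_a$. The circuits $C_1,\dots,C_4$ are disjoint, and they are the only circuits in their union $C$.

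Suppose that $X+z$ is not coupled, and apply Lemma~\ref{lm:reroute} to $C$. If $z\notin\supp v$, then $Q$ is a circuit of $E/\spn X$ with value $v$, which is impossible. So we may write $v=z+w$, where $|\supp w|\ge2$.

If $|\supp w|\ge4$, then all fundamental circuits of elements of $C\setminus B$ lie in $C$, so some $C_a$ is fundamental. Otherwise choose $a\le4$ with $x_a\notin\supp w$. The value of $C_a$ is a combination of the values of those fundamental circuits. One of these values involves $x_a$, and so its circuit is $C_a$.

In both cases $C_a$ is the fundamental circuit of some $b\neq y$, and $w-\lambda_ax_a$ has at least three nonzero coordinates. This vector is the value of a cycle in $B+y+b$. That set has nullity one modulo $\spn X$, so the cycle is a circuit. This contradicts that $X$ is coupled.
\end{proof}

\section{Representable matroids}

\subsection{Preliminaries}

We give three ways of passing to a subfamily while keeping $\chi$ large.

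\begin{lemma}\label{lm:section}
Let $C\subseteq Z$ be subspaces of $V$ with $\dim Z/C=d$. Then some $E'\subseteq E$ satisfies $(\spn{E'}+C)\cap Z=C$ and $\chi(E\setminus Z)\le q^d\chi(E')$. In particular, if $\dim Z=d$, then $\chi(E)\le q^d(\chi(E')+1)$ for some $E'$ with $\spn{E'}\cap Z=0$, and hence $\chi(E)\le q^d(\chi(E/Z)+1)$.
\end{lemma}
\begin{proof}
A uniformly random complement of $Z/C$ in $V/C$ contains each vector outside $Z/C$ with probability $q^{-d}$. Average optimal covers of the corresponding subfamilies. For the last statements, cover $E\cap Z$ by its parallel classes.
\end{proof}

\begin{lemma}\label{lm:kernel}
Let $\mathcal N$ be a set of configurations of rank $t\ge1$. Suppose that $\chi(E)>b$, and that $\chi\le b$ for all subfamilies of $E$ with no minor in $\mathcal N$. Then there is a flat $U$ such that $E/U$ has a spanning subfamily in $\mathcal N$ and
\[\chi(E)\le q(b+1)+q^t\chi(E\cap U).\]
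\end{lemma}
\begin{proof}
Let $Z$ be a minimal flat such that $E\cap Z$ has a minor in $\mathcal N$. Subfamilies that span proper subspaces of $Z$ have $\chi\le b$. So Lemma~\ref{lm:section} with $d=1$ gives $\chi(E\cap Z)\le q(b+1)$. Choose a flat $C\subseteq Z$ such that $(E\cap Z)/C$ has a spanning subfamily in $\mathcal N$. Take $E'$ from Lemma~\ref{lm:section}, and extend $\spn{E'}+C$ to a flat $U$ with $U\cap Z=C$ and $U+Z=V$.
\end{proof}

\begin{lemma}\label{lm:connected}
For each $k\geq1$, every $E$ has a $k$-connected subfamily $E'$ with $\chi(E)\le64q^{2k}\chi(E')$.
\end{lemma}
\begin{proof}
We may assume that $E$ is simple and nonempty. Let $c\ge1$ be the largest value of $\chi$ on a $k$-connected subfamily, and fix positive weights $\mu$. Partition $E$ into parts $E_1,E_2,\dots$ by repeatedly removing a $k$-connected subfamily of largest weight.

\begin{claim}
Take any set of parts and any subspace $Z$ with $\dim Z\le k$. For these parts there are subspaces $Z_i$ with $\dim Z_i\le k$, and graphic $S_i\subseteq E_i$, such that $\mu(S_i)\ge\mu(E_i\setminus Z_i)/(q^kc)$ and the sum $Z+\sum_i\spn{S_i}$ is direct.
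\end{claim}
\begin{proof}
For one part take $Z_i=Z$ and use a random complement of $Z$. A union of several parts is not $k$-connected, by the choice of the earliest one. Each part lies on one side of a separation that shows this. So the parts split into two nonempty groups whose spans $A$ and $B$ satisfy $\dim(A\cap B)<k$.

Put $A'=A\cap(Z+B)$, so that $\dim A'+\dim(Z\cap B)\le2k$. Choose $Z_A$ with $Z\cap A\subseteq Z_A\subseteq A'$ and $\dim Z_A=\min(k,\dim A')$. Apply induction to the first group and $Z_A$, and let $U$ be the span of the resulting sets. Then $U\cap Z=0$. The space $Z_B=B\cap(Z+U)$ has dimension
\[\dim(Z\cap B)+\dim(U\cap A')\le\dim(Z\cap B)+\dim A'-\dim Z_A\le k.\]
Apply induction to the second group and $Z_B$.
\end{proof}

Let $m_i$ be the largest weight in $E_i$. Suppose first that the parts with $\mu(E_i)\ge2q^km_i$ carry half of the weight. Then the claim gives a graphic subfamily of weight at least $\mu(E)/(4q^kc)$.

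Otherwise, let $L$ consist of one heaviest element from each of the other parts, so $\mu(L)\ge\mu(E)/(4q^k)$. Let $L_j$ be the set of elements of $L$ with weight in $[2^j,2^{j+1})$. A $k$-connected subset of $L_j$ weighs no more than the earliest part it meets, so it has fewer than $4q^k$ elements.

Consequently, a subset of $L_j$ of rank $r>k$ has at most $4q^k(r-k)$ elements. This follows by induction on $r$. If the subset is not $k$-connected, it splits into two sets of ranks less than $r$ with total rank less than $r+k$; and a set of rank at most $k$ has at most $q^k$ elements. Thus $|L_j|\le4q^k\dim\spn{L_j}$. The greedy algorithm now finds an independent set of weight at least
\[\sum_j2^{j-1}\dim\spn{L_j}\ge\frac{\mu(L)}{16q^k}\ge\frac{\mu(E)}{64q^{2k}}.\qedhere\]
\end{proof}

\subsection{Linking to a Dowling geometry}

From now on $n$ is fixed, and all constants may depend on $q$ and $n$. The next lemma turns a Dowling minor into a restriction while keeping it linked to a given subspace.

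\begin{lemma}\label{lm:restrict}
There are constants $k_0$ and $b_0$, and for each $k>3q$ a number $t(k)$, with the following property. Let $E$ be $k$-connected with no $\PG(n-1,p)$-minor, and let $P$ be a subspace with $\dim P\ge k$. Let $U$ be a flat such that $E/U$ has a spanning $D_t(\Gamma)$ with joints $x_1,\dots,x_t$, where $t\ge t(k)$. Fix elements $e_{ij\gamma}$ of $E$ with images $x_i-\gamma x_j$.

Then there are a flat $W$, a set $J$ of $k$ indices and an index $s\notin J$ such that $X=\{e_{is1}:i\in J\}$ satisfies:
\begin{enumerate}
\item[(i)] $X$ is independent modulo $U+W$, and $E/W$ contains $D(X,\Gamma)$;
\item[(ii)] $\kappa(X,P)\ge k-3q$ in $E/W$;
\item[(iii)] if $E/U$ has a non-plain element, then $X$ is not $\Gamma$-coupled in $E/(U+W)$.
\end{enumerate}
The set $J+s$ can be made to avoid any four prescribed indices. Moreover, if $P=\spn Y$ for a $k_0$-connected $Y\subseteq E\cap U$ with $\chi(Y)\ge b_0$, then we can also ensure $\dim(W\cap P)\le3q$.
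\end{lemma}
\begin{proof}
Consider a separation of order less than $t$. Since $E/U$ has a spanning clique, one side maps onto $V/U$. The image of the other side has dimension at most the order. Call $(A,B)$ \emph{admissible} if $P\subseteq A$ and $B+U=V$. By $k$-connectivity, admissible separations have order at least $k$.

Put $U_0=U$. For the last statement of the lemma, let $U_0$ instead be a flat complementary to $P$ in $U$. Take a basis of $U_0$ from $E$. Contract a maximal subset of it such that all admissible separations still have order at least $k$, and let $C$ be its span. We now work in $E/C$, and write $\bar U=U/C$.

Each uncontracted element of this basis lies in the side $A$ of an admissible separation $(A,B)$ of order $k$. Given two admissible separations of order $k$, the separation $(A\cap A',B+B')$ is admissible. Hence $(A+A',B\cap B')$ has order at most $k$. The image of $A+A'$ in $V/U$ has dimension at most $2k<t$, so this separation is admissible too. Therefore one of the following holds:
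\begin{enumerate}
\item[(a)] some admissible separation $(A,B)$ of order $k$ has $\bar U\subseteq A$;
\item[(b)] $\bar U=0$;
\item[(c)] $\bar U=P$, in the setting of the last statement.
\end{enumerate}
For a triple $I$ of indices, let $Z(I)$ be the intersection of $\bar U$ with the span of the $e_{ij\gamma}$ with $i,j\in I$. We show that, after discarding a number of indices independent of $t$, all $Z(I)$ lie in one subspace whose dimension is bounded independently of $t$. This is trivial in case (b). In case (a), the edges in $A$ have rank at most $k$ modulo $U$, so $2k$ indices meet all of them. The remaining triples have $Z(I)\subseteq A\cap B$. Case (c) is the claim below.

Discard also the prescribed indices. If there is a non-plain element, discard at most three indices on which its restriction is non-plain. By Ramsey's theorem there is a set $J\cup I_0$, with $|J|=k$ and $|I_0|=3$, whose triples all have the same $Z(I)$. Let $W$ be spanned by $C$ and by the elements representing the edges and joints on $I_0$. Then $\dim W/C\le3q$, and $W$ contains these spaces $Z(I)$. Take distinct $s,s'\in I_0$. The triples $\{i,j,s\}$ and $\{j,s,s'\}$ give
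\[e_{ij\gamma}\equiv e_{is1}-\gamma e_{js\gamma^{-1}}\equiv e_{is1}-\gamma e_{js1}\pmod W\qquad(i,j\in J).\]
This proves (i). A separation of $E/C$ of order less than $k$, with $P\subseteq A$ and $X\subseteq B$, would be admissible. So $\kappa(X,P)\ge k$ in $E/C$, which gives (ii). In the setting of the last statement we have $C\cap P=0$, so $\dim(W\cap P)\le3q$.

For (iii), work modulo $U+W$. If the non-plain element has three nonzero coordinates in $J$, delete all coordinates outside $J$. Otherwise, merge its discarded coordinates with distinct coordinates of $J$ on which it vanishes, and delete the rest. Either way it becomes a non-plain vector of $\spn X$.

It remains to treat case (c). We may use the lemma without its last statement, since that part is now proved.

\begin{claim}
In case (c), for suitable constants $m$, $k_0$, $b_0$ and for large $t$, there are no $m$ disjoint triples $I$ with linearly independent vectors $z_I\in Z(I)$.
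\end{claim}

Given the claim, we discard a maximal such family of triples. The remaining spaces $Z(I)$ lie in the span of its vectors.

To prove the claim, suppose that $m$ such triples exist. Take $k_0=m$, and choose $b_0$ by~\eqref{eq:clique} so that $Y$ has a clique minor of rank $t(m)$. Apply the lemma to $Y$ and the span of the $z_I$, and then apply Lemma~\ref{lm:link}. This contracts a flat of $Y$ so that $P$ becomes the span of a clique and $m-3q$ of the $z_I$ stay independent. Put $N=np^{n+1}$, and let $m$ be large. By Lemma~\ref{lm:merge} and further merging, we can contract $P$ to a space $Z$ of dimension $n+q$ in which each vector of some basis equals $z_I$ for $Nq^{n+q}$ triples. Call these triples \emph{special}.

Represent the joints by elements $x_i$. Every edge then has the form $x_i-\gamma x_j+\tau$, with a \emph{tag} $\tau\in Z$. By Ramsey's theorem there is a large set $R$ of indices outside the special triples with two properties. For $i<j$ in $R$, the tag depends only on $\gamma$. For each special index $a$, the tag of $e_{aj1}$ is the same for all $j\in R$. Contract all edges and joints on two indices of $R$, and remove them from $R$. This makes the tags inside $R$ zero and lowers $\dim Z$ by less than $q$. Translate each vector $x_a$ by a vector of $Z$ so that the edges $e_{aj1}$ have tag zero as well.

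Call a tag \emph{frequent} if it occurs in at least $N$ special triples. For each of the basis vectors above, one of its triples has only frequent tags. Since $z_I$ is a combination of the tags in $I$, the frequent tags span $Z$. Choose independent frequent tags $\tau_1,\dots,\tau_n$. An edge $x_a-\gamma x_b+\tau_l$ extends, for distinct $i,j,i'\in R$, to a path with sum
\[(x_i-x_a)+(x_a-\gamma x_b+\tau_l)+\gamma(x_b-x_j)+(\gamma x_j-x_{i'})=x_i-x_{i'}+\tau_l.\]
Join such paths cyclically. For each nonzero $\alpha\in\F_p^n$ this gives a circuit modulo $Z$ with value $\sum_l\alpha_l\tau_l$, and these circuits can be chosen on disjoint sets of indices. Contracting all but one element of each gives a $\PG(n-1,p)$-minor, a contradiction.
\end{proof}

The next lemma links a Dowling geometry to a subspace while keeping an obstruction.

\begin{lemma}\label{lm:attach}
For each $s$ there is $k$ such that the following holds. Let $E$ contain $D(X,\Gamma)$, and let $P$ be a subspace with $P\cap\spn X=0$ and $\kappa(X,P)\ge k$. Suppose that $X$ is not $\Gamma$-coupled in $E/P$. Then there are $G\subseteq X$ with $|G|\le4$, joints $h_1,\dots,h_s\in X\setminus G$, and a flat $W$ complementary to $\spn G\oplus P$, such that in $V/W=\spn G\oplus P$:
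\begin{enumerate}
\item[(i)] $h_i=\beta+u_i$, where $\beta\in\spn G$ and the $u_i\in P$ are linearly independent;
\item[(ii)] some element has a non-plain $\spn G$-component.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $C$ from Lemma~\ref{lm:link}. The space $L=\spn C\cap(\spn X\oplus P)$ has dimension at least $k$ and meets both summands trivially. Apply Lemma~\ref{lm:reroute} to $C$ in $E/P$. Let $G=\supp v$ if this set has at most four elements, and otherwise let $G$ consist of four of them. Contract $B$. The space becomes $\spn X\oplus P$, and the $G$-coordinates of the element $y$ form a non-plain vector.

Call $b\in C\setminus B$ a \emph{link} if its fundamental circuit lies in $C$. Links are now vectors of $L$. The other elements of $C\setminus B$ vanish on the coordinates $X\setminus G$, and $C\setminus B$ spans $L$ modulo $P$. So there are $k-4$ links whose restrictions to $X\setminus G$ are independent. Keep many of them with the same $\spn G$-component $\beta'$. Apply Lemma~\ref{lm:merge} to their restrictions, to the restriction of $y$, and to the clique with joints $X\setminus G$.

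Now $y\in\spn G\oplus P$, and $s$ links have the form $\lambda h_i+\beta'+u'_i$, where the $h_i$ are the remaining joints outside $G$. The vectors $u'_i\in P$ are independent, because $L\cap\spn X=0$. Contract these $s$ links.
\end{proof}

\subsection{Minor-closed families theorem}

Suppose that Theorem~\ref{thm:cover} fails for $q$ and $n$. Let $\mathcal C(d,t)$ be the class of configurations with no $\PG(n-1,p)$-minor and no $D_t(\Gamma')$-minor with $|\Gamma'|>d$. Then $\chi$ is unbounded on $\mathcal C(q-1,t)$. Choose the least $d\geq0$ such that $\chi$ is unbounded on $\mathcal C=\mathcal C(d,t_0)$ for some $t_0$. By~\eqref{eq:clique}, $d\ge1$. The group $\F_q^*$ has at most one subgroup of each order. So the minimality of $d$ gives a subgroup $\Gamma$ of order $d$ such that
\begin{equation}\label{eq:dowling}
\text{for each $t$, every $E\in\mathcal C$ with large enough $\chi(E)$ has a $D_t(\Gamma)$-minor.}
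\end{equation}
Below, ``$\chi$ is large'' means that $\chi$ exceeds a bound depending only on the parameters already chosen. Each of Lemmas~\ref{lm:section}--\ref{lm:connected} preserves this, for a suitable initial bound.

\begin{lemma}\label{lm:start}
Let $k$ and $b$ be given, and let $E\in\mathcal C$ have large $\chi(E)$.
\begin{enumerate}
\item[(i)] $E$ has a $k$-connected minor that contains $D_k(\Gamma)$ and has $\chi\ge b$.
\item[(ii)] For some $t\ge k$ depending only on $k$, the configuration $E$ has a minor consisting of a spanning $D_t(\Gamma)$ and a non-plain element.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $k'=\max(k_0,k+3q)$. By Lemma~\ref{lm:connected}, assume that $E$ is $k'$-connected. By~\eqref{eq:dowling} and Lemma~\ref{lm:kernel}, there is a flat $U$ such that $E/U$ has a spanning $D_{t(k')}(\Gamma)$ and $\chi(E\cap U)$ is large. Choose a $k'$-connected $Y\subseteq E\cap U$ with large $\chi(Y)$.

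Apply Lemma~\ref{lm:restrict}, including its last statement, to $P=\spn Y$. Then contract the set given by Lemma~\ref{lm:link} for $X$ and $P$. Now $\spn X\cap P$ has dimension at least $k$. Contract a set of joints that spans a complement of this space in $\spn X$. The other joints then lie in $P$. In total, the contracted flat meets $\spn Y$ in dimension at most $3q$. So the image of $Y$, together with the remaining Dowling geometry, is $k$-connected. It has large $\chi$ by Lemma~\ref{lm:section}.

(ii) Choose $t\ge k$ large enough for Theorem~\ref{thm:frame}, and apply (i) with $t$ and $b=q$. The resulting minor is not a frame, so its $t$ joints are not coupled. Contracting a suitable flat complementary to their span gives a non-plain element.
\end{proof}

The next lemma is the inductive step. It sets aside one obstruction and returns to the situation it started from.

\begin{lemma}\label{lm:round}
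For all $k$ and $b$ there are $k'$ and $b'$ such that the following holds. Let $E\in\mathcal C$ be $k'$-connected with $\chi(E)\ge b'$, and let it contain a clique of rank $k'$ with vertex set $\Omega$. Then there are a flat $W$, a subfamily $E'$ of $E/W$, and disjoint sets $\Omega',\Omega''\subseteq\Omega$ with $g=|\Omega''|\le4$, such that:
\begin{enumerate}
\item[(i)] $E'$ is $k$-connected, $\chi(E')\ge b$, and $E'$ contains the clique on $\Omega'$, which has rank $k$;
\item[(ii)] for $\omega\in\Omega'$, the vectors $v-\omega$ with $v\in\Omega''$ form a basis of $(V/W)/\spn{E'}$;
\item[(iii)] the image of $E$ in this quotient has more points than $D_g(\Gamma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k_1$ be given by Lemma~\ref{lm:attach} for $s=k+1$, and put $t_1=t(k_1+3q)$. Let $N$ be given by Lemma~\ref{lm:merge} for $s=t_1$. Let $k_2$ be given by Lemma~\ref{lm:attach} for $s=N$. Put $k'=\max(k_1,k_2)+3q+1$, and let $T$ be the span of the clique.

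\smallskip\noindent\emph{Step 1: moving an obstruction to the clique.}
By Lemma~\ref{lm:section}, some $E_0\subseteq E$ has $\spn{E_0}\cap T=0$ and large $\chi(E_0)$. Apply Lemma~\ref{lm:kernel} to $E_0$, using Lemma~\ref{lm:start}(ii). Add $T$ to the resulting flat, and extend it without changing its intersection with $\spn{E_0}$. We obtain a flat $U\supseteq T$ with large $\chi(E\cap U)$, such that $E/U$ has a spanning $D_t(\Gamma)$ with $t\ge t(k')$ and a non-plain element.

Apply Lemma~\ref{lm:restrict} with $k'$ and $P=T$ to get $W_1$ and $X$. By Lemma~\ref{lm:link}, there is a flat $W'\supseteq W_1$ complementary to $\spn X$ such that the image of $T$ in $V/W'$ has dimension at least $k'-3q$. This quotient has $q^{k'}$ vectors. So some $Y\subseteq E\cap U$ with large $\chi(Y)$ has a single image in it. Contracting $Y$ as well costs at most one dimension there. It follows that
\[\kappa(X,T)\ge k_2\quad\text{in }E/(W_1+\spn Y).\]
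Since $\spn Y+T\subseteq U$, the other hypotheses of Lemma~\ref{lm:attach} hold in this minor, with $P$ the image of $T$. That lemma contracts the space to $\spn G\oplus P$, with $N$ joints $h_i=\beta+u_i$ and an element $y$ whose $\spn G$-component is non-plain.

The space $P$ is spanned by the clique on a subset of $\Omega$. Apply Lemma~\ref{lm:merge} to this clique, the $u_i$, and the $P$-component of $y$. Let $U_1\supseteq Y$ be the flat contracted so far. After renumbering, there are $\omega_0,\dots,\omega_{t_1}\in\Omega$ such that, in $V/U_1$,
\[y\in\spn G,\qquad h_i=\beta+\lambda(\omega_i-\omega_0)\quad(1\le i\le t_1),\]
and $G\cup\{h_1,\dots,h_{t_1}\}$ is a basis. So $E/U_1$ has a spanning Dowling geometry over $\Gamma$ and a non-plain element. Its edge $h_i-h_j$ is the image of the clique element $\lambda(\omega_i-\omega_j)$.

\smallskip\noindent\emph{Step 2: linking the clique to the contracted part.}
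Return to $E$. Choose a $\max(k_0,k+3q)$-connected $Y'\subseteq Y$ with large $\chi(Y')$. Apply Lemma~\ref{lm:restrict}, including its last statement, with $k_1+3q$, the flat $U_1$ and $P=\spn{Y'}$. In doing so, avoid the indices of $G$, and use the clique elements as the edges of gain $1$ among the $h_i$. After scaling, the resulting joints $X'$ have the form $\omega_i-\omega_s$. So the points of $X'\cup\{0\}$ correspond to vertices in $\Omega$.

Apply Lemma~\ref{lm:attach} to $X'$ and the image of $P$. It gives a set $G'$ and $k+1$ further joints. Let $\Omega'$ consist of the vertices corresponding to these $k+1$ joints, and let $W$ be the flat contracted in this step. Let $E'$ consist of the image of $Y'$ and the clique on $\Omega'$, which lies in its span. As $\dim(W\cap\spn{Y'})\le3q$, statement (i) holds.

The quotient $(V/W)/\spn{E'}$ is $\spn{G'}$. It contains $D(G',\Gamma)$ and a further point, which gives (iii). In this quotient all of $\Omega'$ has one image, and the vertices corresponding to $G'\cup\{0\}$ form an affine basis. By exchange, $|G'|$ of them form an affine basis together with that image. Take these as $\Omega''$.
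\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Fix a large $m$, and choose the parameters for $m$ successive applications of Lemma~\ref{lm:round}, starting from the last. Lemma~\ref{lm:start}(i) supplies the initial configuration. Each round takes place inside the span of the family $E'$ from the previous round, so it does not change the earlier quotients. Finally, contract the span of the last $E'$.

The sets $\Omega''_1,\dots,\Omega''_m$, together with one vertex of the last $\Omega'$, are the vertices of a spanning clique. Take that vertex as the origin. The joints then fall into $m$ \emph{blocks} of size at most four. For each $j$, choose one element from round $j$ for each point counted in Lemma~\ref{lm:round}(iii). These elements vanish on all blocks before $j$. Let $A_j$ be their matrix on block $j$.

By Ramsey's theorem, keep many blocks such that all $A_j$ equal one matrix $A$, and such that the elements of block $j$ have one fixed matrix on every later block. Delete the other coordinates. Merge the blocks coordinatewise in consecutive groups of $p$, and keep the elements of the last block of each group. Their entries on later groups sum to zero. We obtain a clique together with as many copies of $A$ as we wish, on disjoint sets of coordinates. If $A$ has $g$ rows, then its columns give more points than $D_g(\Gamma)$.

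Suppose first that each column of $A$ has at most two nonzero entries. Then the gains of the columns generate a group $\Gamma'$ with $|\Gamma'|>d$. Set aside $t_0$ joints. For any two of them, $x$ and $x'$, and any $\gamma\in\Gamma'$, columns from unused copies of $A$ and clique edges form a path with a linear combination equal to $x-\gamma x'$. Contract all but one edge of each path. This gives a $D_{t_0}(\Gamma')$-minor, contrary to the definition of $\mathcal C$.

So some column has at least three nonzero entries. After deleting coordinates and scaling, we have many elements $x-\delta x'+\varepsilon x''$ on disjoint triples of joints, with $\delta,\varepsilon\ne0$ fixed. Set aside $n$ joints $z_1,\dots,z_n$. In each triple we may merge $x''$ with any $z_l$, or delete it. Use one element of the first kind and $q-2$ of the second, and connect them by clique edges. Since $\delta^{q-1}=1$, this gives a path with a linear combination equal to $x-\tilde x+\varepsilon z_l$, where $x$ and $\tilde x$ are its ends.

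Join such paths cyclically by clique edges. For each nonzero $\alpha\in\F_p^n$ we obtain a circuit modulo $\spn{z_1,\dots,z_n}$ with value $\varepsilon\sum_l\alpha_lz_l$, and these circuits can be chosen on disjoint sets of joints. Contracting all but one element of each gives a $\PG(n-1,p)$-minor. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $\F_p$-representable matroid is a minor of a projective geometry over $\F_p$. So $\mathcal M$ omits $\PG(n-1,p)$ for some $n$. Apply Theorem~\ref{thm:cover} and Lemma~\ref{lm:mechanism}.
\end{proof}

\subsection{All matroids over a prime field}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L\ge2$ and $\Lambda=1024L^4$. Put $V_0=0$, and obtain the $\F_p$-space $V_j$ from $V_{j-1}$ by adding $\Lambda^j$ basis vectors, for $j=1,\dots,L$. For each new basis vector $b$, \emph{level} $j$ has a \emph{class} of items $b+V_{j-1}$. Each such item is \emph{active} with probability $1/|V_{j-1}|$. It has value $\Lambda^{-j}$ if active, and value $0$ otherwise. The levels arrive in the order $L,\dots,1$.

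One active item from each class that has one gives an independent set. So the prophet's expectation is at least $(1-1/e)L$. The rank $r$ lies between $\Lambda^L$ and $2\Lambda^L$, so $L=\Theta(\log r/\log\log r)$. We show that the gambler's expectation is at most $4$. As the order is fixed, we may assume that the thresholds are deterministic.

Call an item \emph{open} if it passes its threshold when active. If a fraction $\delta_j$ of level $j$ is open, then this level yields at most $\delta_j$ in expectation. We may assume that some $\delta_j\ge1/L$, and we take the largest such $j$. The levels from $j$ to $L$ yield at most $2$. Assume $j\ge2$, since otherwise we are done.

At least $\Lambda^j/(2L)$ classes of level $j$ have an open fraction of at least $1/(2L)$. Reveal them one at a time. Let $U\subseteq V_{j-1}$ be spanned by the differences of active open items within the revealed classes. Suppose that $|U|\le|V_{j-1}|/(8L)$. Then the open items of the next class split into two sets, each of size at least $|V_{j-1}|/(8L)$, such that no coset of $U$ meets both. Each set contains an active item with probability at least $1/(16L)$. So $\dim U$ grows with probability at least $1/(256L^2)$.

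Since $\dim V_{j-1}\le2\Lambda^{j-1}$, the expected number of classes needed to reach $|U|>|V_{j-1}|/(8L)$ is at most $512L^2\Lambda^{j-1}$. By Markov's inequality, we fail to reach this with probability at most $1024L^3/\Lambda=1/L$.

The items accepted before level $j-1$ arrives span $U$. So on success, the levels below $j$ add at most $\log_2(8L)$ items. Each has value at most $1/\Lambda$, for a total of at most $1$. On failure, these levels yield at most $L$ in expectation, as their values are independent of level $j$. The gambler's expectation is therefore at most $4$.
\end{proof}

\end{document}
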